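# Near-Optimality of SOAV Among Matrix-Independent Convex Regularizers for Reconstructing I.I.D. Discrete-Valued Vectors from Noise-Free Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact reconstruction of a vector with $N$ independent entries, drawn from a known distribution on $L$ real symbols, from noise-free Gaussian measurements. Hayakawa and Hayashi optimized the weights of the sum-of-absolute-values (SOAV) regularizer for the asymptotic threshold of discreteness-aware approximate message passing (DAMP). We prove that their regularizer is optimal up to an additive constant among all convex regularizers chosen independently of the measurement matrix. The competitor may be non-separable, need not be permutation invariant, and may know the histogram of the unknown vector. When measurements arrive one at a time, the expected number that it saves over SOAV is bounded, for every $N$, by a constant depending only on the symbol probabilities. The constant is $O(L)$ when the optimal SOAV slopes are bounded, and this order is best possible for competitors that know the histogram. For a fixed distribution, we also determine the limiting optimal success probability throughout the transition window of width $\sqrt N$.**

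***Index Terms*—discrete-valued vector reconstruction, convex regularization, sum of absolute values, statistical dimension, phase transition.**

## I. Introduction

Multiuser detection, overloaded multiple-input multiple-output detection, and discrete imaging all require recovering a vector over a finite alphabet from fewer linear measurements than unknowns. A common approach replaces the alphabet constraint by a convex regularizer. The choice of regularizer determines how many measurements are needed, so one would like to know the best choice.

For a given regularizer and Gaussian measurements, the phase transition lies at the statistical dimension of a descent cone [1]. It has been computed for several box-constrained programs with finite-valued signals [2]. When the signal distribution is known, Díaz *et al.* [3] select a weighted $\ell_1$ norm by minimizing the expected statistical dimension or an upper bound on it. These works evaluate or optimize prescribed families.

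The sum-of-absolute-values (SOAV) regularizer [4] is such a family, designed for discrete distributions. Hayakawa and Hayashi [5] derived discreteness-aware approximate message passing (DAMP) from it. Their Theorem 1 finds the SOAV parameters that minimize the slope of the state evolution map at zero. This gives a measurement ratio $\Delta_*$ above which DAMP succeeds asymptotically, provided that the map is concave. The box-constrained SOAV program was analyzed further in [6].

The closest results for larger classes are those of Celentano and Montanari [7]. They bound from below the asymptotic mean-square-error (MSE) of permutation-invariant convex penalties satisfying a bounded-width condition. Celentano [8] showed that the bound in the first version of [7] equals the corresponding bound for separable penalties. Tan, Yang, and Rush [9] treat separable penalties under right-rotationally invariant matrices. These results allow noise, which we do not consider. For exact reconstruction, however, they concern the limiting ratio of measurements to unknowns. They leave room for a saving of $o(N)$ measurements, and they do not cover regularizers that treat the coordinates differently.

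In this paper, we strengthen [5, Theorem 1] from an optimization within the SOAV family to a non-asymptotic comparison with every convex regularizer that is independent of the matrix. For an independent and identically distributed (i.i.d.) signal and noise-free Gaussian measurements, we prove the following.

1. On the same signal and measurements, the expected number of measurements that a competitor saves over optimized SOAV is at most a constant independent of $N$ (Theorem 1). The competitor may be merely quasi-convex and may depend on the histogram of the signal.
2. The constant cannot in general be replaced by a quantity tending to zero. Its linear dependence on the alphabet size is necessary when the histogram is known (Theorem 2).
3. For a fixed distribution, the best success probability with $M$ measurements is $\Phi\big((M-N\Delta_*)/\sqrt{NV}\big)+o(1)$ for an explicit $V>0$, and SOAV attains it (Theorem 3).

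The main difficulty is the lack of symmetry. The sublevel set of a permutation-invariant regularizer contains every rearrangement of the signal. For a general regularizer, we know only that the signal has a typical rank among its rearrangements. We show that this is enough to approximate a suitable SOAV direction, of length of order $\sqrt N$, by a descent direction of the competitor with bounded mean squared error.

Section II formulates the problem. Section III states the results and gives examples, Section IV applies them to DAMP, and Section V concludes. The main proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-one vector, and $\mathbf 1_T$ for the indicator vector of a set $T$. We put $x^+=\max\{x,0\}$ and $x^-=(-x)^+$, applied entrywise to vectors. The projection onto a closed convex set $C$ is $\Pi_C$. The variable $Z$ is standard Gaussian, with density $\phi$, distribution function $\Phi$, and tail $\bar\Phi=1-\Phi$.

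## II. Reconstruction with Convex Regularizers

### A. Required Number of Measurements

Let $L\ge2$ and $r_1<\dots<r_L$. The unknown vector $\boldsymbol b\in\mathbb R^N$ has i.i.d. entries with $\Pr(b_n=r_\ell)=p_\ell>0$. Let $\boldsymbol A$ be an independent $N\times N$ matrix of i.i.d. standard Gaussian variables, and let $\boldsymbol A_M$ consist of its first $M$ rows.

A *regularizer* is a function $f:\mathbb R^N\to\mathbb R\cup\{\infty\}$ with closed convex sublevel sets. This includes all lower semicontinuous convex functions. We allow a different function to be specified for each histogram of $\boldsymbol b$, that is, for each list of symbol counts. In that case $f$ denotes the function assigned to the true histogram. No other dependence on $\boldsymbol b$, and no dependence on $\boldsymbol A$, is allowed.

Consider the program
$$
\min_{\boldsymbol x\in\mathbb R^N} f(\boldsymbol x)\quad\text{subject to}\quad \boldsymbol A_M\boldsymbol x=\boldsymbol A_M\boldsymbol b. \tag{1}
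$$
It *succeeds* if $f(\boldsymbol x)>f(\boldsymbol b)$ for every feasible $\boldsymbol x\ne\boldsymbol b$. Success persists when rows are added and holds almost surely at $M=N$. Let $M_f\in\{0,\dots,N\}$ be the first $M$ at which (1) succeeds. The success probability with $M$ measurements is then $\Pr(M_f\le M)$.

### B. SOAV with Optimized Weights

For real $Q_2\le\dots\le Q_L$, put $Q_1=-\infty$, $Q_{L+1}=\infty$, and
$$
\mathcal D(\boldsymbol Q)=\sum_{\ell=1}^Lp_\ell\,\mathrm E\big[\operatorname{dist}(Z,[Q_\ell,Q_{\ell+1}])^2\big]. \tag{2}
$$
This is the objective in [5, (12)] multiplied by the measurement ratio. By [5, Theorem 1], it has a unique minimizer, which is computed by Algorithm 2 of that paper. From now on $\boldsymbol Q$ denotes this minimizer, and
$$
\Delta_*=\mathcal D(\boldsymbol Q),\qquad \bar q=\max_{2\le\ell\le L}|Q_\ell|.
$$
Both numbers depend only on $p_1,\dots,p_L$, and $0<\Delta_*\le\mathcal D(\mathbf 0)<1$.

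Let $\psi$ be continuous on $[r_1,r_L]$, with $\psi(r_1)=0$ and slope $Q_\ell$ on $(r_{\ell-1},r_\ell)$. Set $\psi=\infty$ outside this interval, and define
$$
J(\boldsymbol x)=\sum_{n=1}^N\psi(x_n).
$$
Up to an additive constant, $J$ is the SOAV regularizer of [5, (21)], including its box constraint. Its subdifferential is determined by $\partial\psi(r_\ell)=[Q_\ell,Q_{\ell+1}]$.

## III. Optimality of SOAV

### A. Conic Geometry

For a polyhedral cone $C\subset\mathbb R^N$, let $M(C)$ be the least $M$ with $C\cap\ker\boldsymbol A_M=\{\mathbf 0\}$. Let $\boldsymbol g$ be a standard Gaussian vector independent of $\boldsymbol b$. We use the following known result.

**Fact 1** ([1, Section 5], [10]). Let $W\in\{0,\dots,N\}$ be distributed according to the conic intrinsic volumes of $C$. Then $\|\Pi_C\boldsymbol g\|^2$ has the law of $\chi^2_W$, a chi-square variable with $W$ degrees of freedom. Moreover,
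$$
\Pr(W>M)\le\Pr(M(C)>M)\le\Pr(W\ge M)\qquad(0\le M\le N). \tag{3}
$$

Inequality (3) combines the Crofton formula with the interlacing inequalities, and is immediate when $C$ is a subspace. Summing over $M$ gives
$$
\mathrm E\|\Pi_C\boldsymbol g\|^2\le \mathrm E M(C)\le \mathrm E\|\Pi_C\boldsymbol g\|^2+1. \tag{4}
$$

We decompose $\boldsymbol g=\boldsymbol v+\boldsymbol h$, where
$$
v_n=\Pi_{\partial\psi(b_n)}(g_n),\qquad h_n=g_n-v_n. \tag{5}
$$
Thus $\boldsymbol v\in\partial J(\boldsymbol b)$, and the $h_n$ are i.i.d. with $\mathrm E h_n^2=\Delta_*$.

### B. Comparison with Arbitrary Regularizers

Define
$$
\Gamma=1000\,(L-1)(\bar q+2). \tag{6}
$$

**Theorem 1.** In the setting of Section II, for every $N\ge1$ and every regularizer $f$,
$$
\mathrm E\big[(M_J-M_f)^+\big]\le\Gamma. \tag{7}
$$
Moreover,
$$
\mathrm E M_f\ge N\Delta_*-\Gamma,\qquad \mathrm E M_J\le N\Delta_*+1. \tag{8}
$$
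The slopes satisfy $\bar q\le\sqrt{2\ln(1/\min\{p_1,p_L\})}$.

*Proof:* See Appendix A. ∎

Because of the positive part in (7), a competitor cannot obtain a large saving on a fixed fraction of instances even by failing on all the others. By Markov's inequality, for every $M$ and $t>0$,
$$
\Pr(M_f\le M)\le\Pr(M_J\le M+t)+\Gamma/t. \tag{9}
$$
The right-hand side does not involve $f$, so (9) also covers regularizers designed for a particular $M$.

We have not optimized the numerical factor in (6), and the bound is informative only for large $N$. The next theorem shows that its order cannot be improved in general when $\bar q$ is bounded.

**Theorem 2.** In the setting of Section II, the following hold.

1. If $L=2$ and $p_1=p_2=1/2$, then for every $N$ there is a convex regularizer, not depending on the histogram, with $\mathrm E[M_J-M_f]\ge1/2$.
2. Suppose that $L\ge3$ and $Q_2<\dots<Q_L$. Let $f$ be zero on the convex hull of the rearrangements of $\boldsymbol b$ and infinite elsewhere. Then
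$$
\liminf_{N\to\infty}\mathrm E[M_J-M_f]\ge L-3.
$$
For every $L\ge3$, there are such distributions with $\bar q\le1$.

*Proof:* See Appendix B. ∎

The regularizer in part 2 is the convex-hull relaxation discussed in [7].

### C. Optimal Success Probability

Gaussian transition profiles for given sequences of cones were established in [11]. Theorem 1 lets us optimize the profile over all regularizers. Put
$$
V=\mathrm E h_1^4-\Delta_*^2-2\Delta_*.
$$

**Theorem 3.** Fix the symbol distribution. Then $V\ge\Delta_*(1-\Delta_*)>0$, and
$$
\max_{0\le M\le N}\left|\sup_f\Pr(M_f\le M)-\Phi\!\left(\frac{M-N\Delta_*}{\sqrt{NV}}\right)\right|\to0\qquad(N\to\infty),
$$
where the supremum is over the regularizers of Section II-A. The same limit holds with $\Pr(M_J\le M)$ in place of the supremum.

*Proof:* See Appendix C. ∎

For fixed $\varepsilon\in(0,1)$, the least number of measurements with which some regularizer has success probability at least $1-\varepsilon$ is therefore
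$$
N\Delta_*+\sqrt{NV}\,\Phi^{-1}(1-\varepsilon)+o(\sqrt N).
$$

### D. Examples

**Example 1** (Sparse binary vector). For $L=2$, the slope $Q_2$ solves $p_1\mathrm E(Z-Q_2)^+=p_2\mathrm E(Q_2-Z)^+$. Since Theorem 1 is non-asymptotic, the distribution may vary with $N$. If $p_2=k/N\le1/2$, no regularizer saves more than $O(\sqrt{\ln(N/k)})$ measurements on average, even when $k=o(N)$.

**Example 2** (Box relaxation). Suppose that $p_1=p_L\ge p_\ell$ for all $\ell$. At the origin, the derivative of $\mathcal D$ in a nondecreasing direction $(w_2,\dots,w_L)$ is
$$
2\phi(0)\sum_{\ell=2}^L(p_\ell-p_{\ell-1})w_\ell
=2\phi(0)\sum_{\ell=2}^{L-1}(p_1-p_\ell)(w_{\ell+1}-w_\ell)\ge0.
$$
By convexity, $\boldsymbol Q=\mathbf 0$, so $J$ is just the box constraint. Here $\Delta_*=1-p_1$, $V=p_1(1-p_1)$, and $\Gamma=2000(L-1)$. This covers every uniform distribution. It also covers the distribution $(0.4,0.2,0.4)$ on $\{-1,0,1\}$ from [5, Example 4], for which no regularizer can use the zero entries to save more than a constant number of measurements on average.

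## IV. Application to DAMP

Let $M/N\to\Delta$. In the noise-free case, the state evolution of soft thresholding DAMP [5] is $\sigma_{t+1}^2=\Psi(\sigma_t^2)$, where
$$
\Psi(s)=\mathrm E\big[(\operatorname{prox}_{c\psi}(b_1+cg_1)-b_1)^2\big],\qquad c=\sqrt{s/\Delta},
$$
and $\operatorname{prox}_{c\psi}(u)$ minimizes $c\psi(x)+(x-u)^2/2$ over $x$.

The concavity assumption in [5] can be removed by using the known principle that the normalized MSE of proximal denoising is largest at vanishing noise [12]. Together with Theorem 3, this shows that the threshold of DAMP is the optimal threshold for (1).

**Corollary 1.** Fix the symbol distribution and $\sigma_0^2>0$.

1. If $\Delta>\Delta_*$, then $\sigma_t^2\le(\Delta_*/\Delta)^t\sigma_0^2$ and $\Pr(M_J\le M)\to1$.
2. If $0<\Delta<\Delta_*$, then $\sigma_t^2\not\to0$ and $\sup_f\Pr(M_f\le M)\to0$.

*Proof:* Since $v_1\in\partial\psi(b_1)$, we have $\operatorname{prox}_{c\psi}(b_1+cv_1)=b_1$. Proximity operators are 1-Lipschitz, so
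$$
|\operatorname{prox}_{c\psi}(b_1+cg_1)-b_1|\le c|h_1|.
$$
Hence $\Psi(s)\le\Delta_*s/\Delta$. For fixed $(b_1,g_1)$, equality holds in the display when $c$ is small, because then $v_1\in\partial\psi(b_1+ch_1)$. Dominated convergence gives $\Psi(s)/s\to\Delta_*/\Delta$ as $s\downarrow0$.

Also, $\Psi(s)>0$ for $s>0$, since $b_1$ is not a function of $b_1+cg_1$. If $\Delta<\Delta_*$, the sequence therefore stays positive and increases whenever it is sufficiently small. The statements on probabilities follow from Theorem 3. ∎

## V. Conclusion

For i.i.d. discrete-valued vectors and noise-free real Gaussian measurements, the SOAV weights of [5] are within a constant expected number of measurements of every matrix-independent convex regularizer. For a fixed distribution, coupling the coordinates, breaking their symmetry, or revealing the histogram changes neither the optimal threshold nor its $\sqrt N$ correction.

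The lower bounds concern programs of the form (1). They do not apply to regularizers adapted to the measurements, to rounding applied after (1), or to methods such as Bayes optimal DAMP. We leave open whether the factor $\bar q$ in (6) can be removed, and whether a constant bound holds for general complex constellations or non-Gaussian matrices.

## Appendix A: Proof of Theorem 1

### A. Reduction to an Approximation Problem

Define the polyhedral cones
$$
\begin{aligned}
C_{\rm S}&=\operatorname{cone}\{\boldsymbol x-\boldsymbol b:\ J(\boldsymbol x)\le J(\boldsymbol b)\},\\
C_f&=\operatorname{cone}\{\boldsymbol b'-\boldsymbol b:\ \boldsymbol b'\text{ is a rearrangement of }\boldsymbol b,\ f(\boldsymbol b')\le f(\boldsymbol b)\},
\end{aligned}
$$
where $\operatorname{cone}$ denotes the set of nonnegative combinations. We have $M_J=M(C_{\rm S})$.

If $\boldsymbol d\in C_f$, then for small $\epsilon>0$ the point $\boldsymbol b+\epsilon\boldsymbol d$ is a convex combination of rearrangements $\boldsymbol b'$ with $f(\boldsymbol b')\le f(\boldsymbol b)$. Neither $f$ nor $J$ is larger there than at $\boldsymbol b$. Consequently,
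$$
C_f\subset C_{\rm S},\qquad M(C_f)\le\min\{M_f,M_J\}. \tag{10}
$$

**Lemma 1.** There is a random vector $\boldsymbol d\in C_f$, depending on $\boldsymbol b$, $\boldsymbol g$, and auxiliary randomness, such that
$$
\boldsymbol v^{\rm T}\boldsymbol d=0,\qquad \mathrm E\|\boldsymbol d-\boldsymbol h\|^2\le\Gamma-1.
$$

We first deduce (7) and (8). For every closed convex cone $C$,
$$
\|\Pi_C\boldsymbol g\|^2=\max_{\boldsymbol x\in C}\big(2\boldsymbol g^{\rm T}\boldsymbol x-\|\boldsymbol x\|^2\big)
=\|\boldsymbol h\|^2+\max_{\boldsymbol x\in C}\big(2\boldsymbol v^{\rm T}\boldsymbol x-\|\boldsymbol x-\boldsymbol h\|^2\big).
$$
Since $\boldsymbol v\in\partial J(\boldsymbol b)$, we have $\boldsymbol v^{\rm T}\boldsymbol x\le0$ on $C_{\rm S}$. Hence
$$
\|\boldsymbol h\|^2-\|\boldsymbol d-\boldsymbol h\|^2\le\|\Pi_{C_f}\boldsymbol g\|^2\le\|\Pi_{C_{\rm S}}\boldsymbol g\|^2\le\|\boldsymbol h\|^2. \tag{11}
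$$
Applying (4) conditionally on $\boldsymbol b$ gives
$$
\mathrm E M(C_f)\ge N\Delta_*-(\Gamma-1),\qquad \mathrm E M_J\le N\Delta_*+1.
$$
By (10), $M_f\ge M(C_f)$ and $(M_J-M_f)^+\le M_J-M(C_f)$. This proves (7) and (8).

It remains to prove Lemma 1 and the bound on $\bar q$.

### B. Pairing the Symbols

Define the positive numbers
$$
u_j=p_j\mathrm E(Z-Q_{j+1})^+\quad(1\le j<L),\qquad
u'_k=p_k\mathrm E(Q_k-Z)^+\quad(1<k\le L).
$$
These measure the mean upward movement of $\boldsymbol h$ at $r_j$ and its mean downward movement at $r_k$. The optimality of $\boldsymbol Q$ allows us to match them by a monotone coupling.

**Lemma 2.** There are a set $\mathcal E$ of at most $2L-3$ pairs $(j,k)$ and weights $\kappa_{jk}>0$ such that each pair satisfies $j<k$ and $Q_{j+1}=Q_k$, and
$$
\sum_{k:(j,k)\in\mathcal E}\kappa_{jk}=u_j,\qquad \sum_{j:(j,k)\in\mathcal E}\kappa_{jk}=u'_k.
$$

*Proof:* We have $\partial\mathcal D/\partial Q_\ell=2(u'_\ell-u_{\ell-1})$. Let $\{s,\dots,t\}\subset\{2,\dots,L\}$ be a maximal run on which $Q_\ell$ is constant. Slightly lowering an initial segment of the run is feasible, and so is slightly raising the whole run. Therefore
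$$
\sum_{\ell=s}^k u'_\ell\le\sum_{i=s-1}^{k-1}u_i\qquad(s\le k\le t), \tag{12}
$$
with equality at $k=t$.

Take an interval whose length is this common total. Partition it into consecutive pieces of lengths $u_{s-1},\dots,u_{t-1}$, and again into pieces of lengths $u'_s,\dots,u'_t$. Let $\kappa_{jk}$ be the length of the overlap of pieces $j$ and $k$, and retain the pairs with positive overlap. There are at most $2(t-s+1)-1$ of them.

For a retained pair, piece $j$ begins before piece $k$ ends. Thus $\sum_{i=s-1}^{j-1}u_i<\sum_{\ell=s}^ku'_\ell$, and (12) forces $j<k$. Both $j+1$ and $k$ belong to the run. Taking the union over all runs proves the lemma. ∎

If $q=Q_L\ge1$, Lemma 2 gives
$$
p_L\le p_Lq\le u'_L\le\sum_{j:Q_{j+1}=q}u_j\le\mathrm E(Z-q)^+\le e^{-q^2/2}.
$$
The same argument applies to $-Q_2$ and $p_1$. Since $\bar q=\max\{Q_L,-Q_2\}$ and $\sqrt{2\ln(1/\min\{p_1,p_L\})}\ge\sqrt{2\ln2}>1$, the bound on $\bar q$ in Theorem 1 follows.

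We now label the coordinates independently, given $(\boldsymbol b,\boldsymbol g)$:

- If $b_n=r_j$ and $h_n>0$, assign the label $(j,k)$ with probability $\kappa_{jk}/u_j$.
- If $b_n=r_k$ and $h_n<0$, assign the label $(j,k)$ with probability $\kappa_{jk}/u'_k$.
- If $h_n=0$, assign no label.

For $e\in\mathcal E$, let $\boldsymbol h^e$ agree with $\boldsymbol h$ on the coordinates labeled $e$ and vanish elsewhere. Then $\boldsymbol h=\sum_e\boldsymbol h^e$, and the summands have disjoint supports. Each $\boldsymbol h^e$ has i.i.d. entries. For $e=(j,k)$, we have $v_n=Q_k$ throughout its support.

### C. Averaging over a Sublevel Set

The next lemma is where the arbitrary function $f$ is controlled. It adapts the level-1 inequality of Boolean analysis [13], which says that the barycenter of a large set is close to the overall mean.

**Lemma 3.** Let $\Omega$ be the set of vectors in $\{0,1\}^\nu$ with exactly $\rho\nu$ ones, where $0<\rho<1$, and let $F:\Omega\to\mathbb R\cup\{\infty\}$ be arbitrary. Let $\boldsymbol\beta$ be uniform on $\Omega$, and let $\bar{\boldsymbol\beta}$ be the average of the set $\{\boldsymbol\beta'\in\Omega:F(\boldsymbol\beta')\le F(\boldsymbol\beta)\}$. Then
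$$
\mathrm E\|\bar{\boldsymbol\beta}-\rho\mathbf 1\|^2\le\sqrt{20\rho(1-\rho)}.
$$

*Proof:* By exchanging zeros and ones, assume that $\rho\le1/2$. Let $\boldsymbol w\perp\mathbf 1$ be a unit vector and let $\boldsymbol\beta'$ be uniform on $\Omega$. Then $\boldsymbol w^{\rm T}\boldsymbol\beta'$ is the sum of $\rho\nu$ entries of $\boldsymbol w$ sampled without replacement.

By [14, Theorem 4], the expectation of a continuous convex function of this sum is at most its expectation under sampling with replacement. One sampled entry has mean zero, second moment $1/\nu$, and fourth moment at most $1/\nu$. Thus
$$
\mathrm E(\boldsymbol w^{\rm T}\boldsymbol\beta')^4\le\rho+3\rho^2\le5\rho(1-\rho).
$$

Fix $\boldsymbol\beta$, and let $\alpha$ be the fraction of $\Omega$ in its sublevel set. The vector $\bar{\boldsymbol\beta}-\rho\mathbf 1$ is orthogonal to $\mathbf 1$. If it is nonzero, take $\boldsymbol w$ in its direction. Jensen's inequality on the sublevel set gives
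$$
\|\bar{\boldsymbol\beta}-\rho\mathbf 1\|^4\le5\rho(1-\rho)/\alpha.
$$
For uniform $\boldsymbol\beta$, we have $\Pr(\alpha\le t)\le t$. Therefore $\mathrm E\alpha^{-1/2}\le2$, which proves the lemma. ∎

### D. Construction of the Direction

Fix $e=(j,k)\in\mathcal E$, and write $\boldsymbol\xi=\boldsymbol h^e$, $q=Q_k$, and $\kappa=\kappa_{jk}$. For $s,t\ge0$, define
$$
T=\{n:\xi_n>s\},\qquad T'=\{n:\xi_n<-t\},\qquad K=T\cup T'.
$$

Condition on $K$, on $|T'|$, and on the entries of $\boldsymbol b$ outside $K$. Because the labeled coordinates are i.i.d., $T'$ is uniform among the subsets of $K$ of the given size. On $K$, the signal equals $r_j\mathbf 1+(r_k-r_j)\boldsymbol\beta$, where $\boldsymbol\beta=\mathbf 1_{T'}$. The conditioning fixes the histogram, so $f(\boldsymbol b)$ is a fixed function $F(\boldsymbol\beta)$.

If $T$ and $T'$ are nonempty, take $\bar{\boldsymbol\beta}$ from Lemma 3 and put
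$$
\boldsymbol d_{s,t}=|K|(\bar{\boldsymbol\beta}-\boldsymbol\beta),
$$
extended by zero outside $K$. Otherwise put $\boldsymbol d_{s,t}=\mathbf 0$. Since $r_k>r_j$, this vector lies in $C_f$. Its entries sum to zero.

With $\rho=|T'|/|K|$, we have $|K|(\rho\mathbf 1_K-\boldsymbol\beta)=|T'|\mathbf 1_T-|T|\mathbf 1_{T'}$. By Lemma 3, the error
$$
\boldsymbol z_{s,t}=\boldsymbol d_{s,t}-\big(|T'|\mathbf 1_T-|T|\mathbf 1_{T'}\big)
$$
satisfies
$$
\mathrm E\|\boldsymbol z_{s,t}\|^2\le\sqrt{20}\;\mathrm E\Big[(|T|+|T'|)\sqrt{|T||T'|}\Big]. \tag{13}
$$

Put $a=\Pr(\xi_1>s)$ and $a'=\Pr(\xi_1<-t)$. Let $U$ and $U'$ count the members of $T$ and $T'$ among coordinates $2,\dots,N$. Since $U'$ is a nonnegative integer, $\sqrt{(1+U)U'}\le\sqrt{UU'}+U'$. Exchangeability and the Cauchy–Schwarz inequality give
$$
\mathrm E\Big[|T|\sqrt{|T||T'|}\Big]=Na\,\mathrm E\sqrt{(1+U)U'}\le N^2a\big(\sqrt{aa'}+a'\big).
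$$
Adding the symmetric bound and using (13), we obtain
$$
\big(\mathrm E\|\boldsymbol z_{s,t}\|^2\big)^{1/2}\le20^{1/4}N\big(a^{3/4}(a')^{1/4}+a^{1/4}(a')^{3/4}\big). \tag{14}
$$

Now define
$$
\boldsymbol d^e=\frac1{N\kappa}\int_0^\infty\!\!\int_0^\infty\boldsymbol d_{s,t}\,\mathrm ds\,\mathrm dt.
$$
For each realization, the integrand takes finitely many values and vanishes outside a bounded rectangle. Hence $\boldsymbol d^e\in C_f$. It is supported on the coordinates labeled $e$, and its entries sum to zero. Since $v_n=q$ on those coordinates, $\boldsymbol v^{\rm T}\boldsymbol d^e=0$.

Write $S_\pm=\sum_n\xi_n^\pm$. The identities $\int_0^\infty\mathbf 1_T\,\mathrm ds=\boldsymbol\xi^+$ and $\int_0^\infty\mathbf 1_{T'}\,\mathrm dt=\boldsymbol\xi^-$ give
$$
\boldsymbol d^e=\hat{\boldsymbol\xi}+\frac1{N\kappa}\iint\boldsymbol z_{s,t}\,\mathrm ds\,\mathrm dt,
\qquad
\hat{\boldsymbol\xi}=\frac{S_-\boldsymbol\xi^+-S_+\boldsymbol\xi^-}{N\kappa}. \tag{15}
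$$

### E. Bound on the Error

For $x\in\mathbb R$ and $s\ge0$, let
$$
G_x(s)=\frac{\bar\Phi(x+s)}{\bar\Phi(x)},\qquad m(x)=\int_0^\infty G_x(s)\,\mathrm ds,
$$
and put $m_\pm=m(\pm q)$. The labeling rule gives
$$
a=\kappa G_q(s)/m_+,\qquad a'=\kappa G_{-q}(t)/m_-. \tag{16}
$$
In particular, $\mathrm E\xi_1^+=\mathrm E\xi_1^-=\kappa$.

The function $G_x$ is log-concave and $G_x(0)=1$. Therefore $G_x(s)^\gamma\le G_x(\gamma s)$ for $0<\gamma\le1$, and $G_x(s+t)\le G_x(s)G_x(t)$. Integrating these inequalities yields
$$
\int_0^\infty G_x(s)^\gamma\,\mathrm ds\le\frac{m(x)}\gamma,\qquad
\int_0^\infty sG_x(s)\,\mathrm ds\le m(x)^2. \tag{17}
$$
For $x\ge0$, we have $G_x(s)\le\min\{e^{-xs},G_0(s)\}$. Thus $xm(x)\le1$ and $m(x)\le m(0)=\sqrt{2/\pi}$. Also, $m(-x)=x+\phi(x)/\Phi(x)\le x+m(0)$. It follows that
$$
m_+m_-\le2,\qquad m_++m_-\le|q|+2. \tag{18}
$$

Apply Minkowski's integral inequality to (15), and use (14), (16), and (17). The factors $N$ and $\kappa$ cancel, leaving
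$$
\big(\mathrm E\|\boldsymbol d^e-\hat{\boldsymbol\xi}\|^2\big)^{1/2}
\le20^{1/4}\,\frac{16}{3}\,(m_+m_-)^{1/4}\big(\sqrt{m_+}+\sqrt{m_-}\big)
\le19\sqrt{|q|+2}. \tag{19}
$$

It remains to compare $\hat{\boldsymbol\xi}$ with $\boldsymbol\xi$. We have
$$
\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|^2=\Big(\frac{S_-}{N\kappa}-1\Big)^2\|\boldsymbol\xi^+\|^2+\Big(\frac{S_+}{N\kappa}-1\Big)^2\|\boldsymbol\xi^-\|^2.
$$
On the event $\xi_n>0$, the sum $S_-$ equals $\sum_{i\ne n}\xi_i^-$. The latter is independent of $\xi_n$ and satisfies
$$
\mathrm E\Big(\sum_{i\ne n}\xi_i^--N\kappa\Big)^2=(N-1)\operatorname{Var}(\xi_1^-)+\kappa^2\le N\,\mathrm E(\xi_1^-)^2.
$$
The same holds with the signs exchanged. By (16) and (17), $\mathrm E(\xi_1^\pm)^2\le2\kappa m_\pm$. Hence
$$
\mathrm E\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|^2\le\frac{2\,\mathrm E(\xi_1^+)^2\,\mathrm E(\xi_1^-)^2}{\kappa^2}\le16\le8(|q|+2). \tag{20}
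$$

Since $(19+\sqrt8)^2<480$, (19) and (20) give $\mathrm E\|\boldsymbol d^e-\boldsymbol h^e\|^2\le480(\bar q+2)$.

Finally, put $\boldsymbol d=\sum_{e\in\mathcal E}\boldsymbol d^e$. Then $\boldsymbol d\in C_f$ and $\boldsymbol v^{\rm T}\boldsymbol d=0$. The errors for different labels have disjoint supports, so
$$
\mathrm E\|\boldsymbol d-\boldsymbol h\|^2\le480(2L-3)(\bar q+2)\le\Gamma-1.
$$
This proves Lemma 1 and Theorem 1. ∎

## Appendix B: Proof of Theorem 2

### A. Uniform Binary Distribution

By Example 2, $J$ is the box constraint, and $C_{\rm S}$ is an orthant. Take $f(\boldsymbol x)=J(\boldsymbol x)+\boldsymbol c^{\rm T}\boldsymbol x$, where $\boldsymbol c$ is an independent standard Gaussian vector.

The program succeeds exactly when $\boldsymbol c^{\rm T}\boldsymbol x>0$ on the convex set
$$
B_M=(C_{\rm S}\cap\ker\boldsymbol A_M)\setminus\{\mathbf 0\}.
$$
Suppose that $B_M$ is nonempty. If it misses $\boldsymbol c^\perp$, exactly one of $\boldsymbol c$ and $-\boldsymbol c$ gives success. Otherwise neither does. Since $\boldsymbol c$ has the law of an additional row of the matrix,
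$$
\Pr(M_f\le M)=\Pr(M_J\le M)+\tfrac12\Pr(M_J=M+1)\qquad(0\le M<N).
$$
Summing over $M$ and using $1\le M_J\le N$ gives $\mathrm E[M_J-M_f]=1/2$. Some deterministic $\boldsymbol c$ achieves at least this value.

### B. Strictly Increasing Slopes

For $2\le\ell\le L$, let $\zeta_{n\ell}(x)$ equal $(g_n-x)^+$ if $b_n=r_{\ell-1}$, equal $-(x-g_n)^+$ if $b_n=r_\ell$, and vanish otherwise. Define the convex function
$$
\Lambda(\boldsymbol Q')=\sum_{n=1}^N\sum_{\ell=2}^L\zeta_{n\ell}(Q'_\ell)^2,\qquad \boldsymbol Q'\in\mathbb R^{L-1}.
$$
For nondecreasing $\boldsymbol Q'$, this is the squared distance from $\boldsymbol g$ to the subdifferential at $\boldsymbol b$ of the SOAV regularizer with slopes $\boldsymbol Q'$.

The upper bounds in (11) did not use optimality of the slopes. Thus $\|\Pi_{C_f}\boldsymbol g\|^2\le\Lambda(\boldsymbol Q')$ for every nondecreasing $\boldsymbol Q'$. Since $J$ is polyhedral, $C_{\rm S}$ is the polar cone of $\partial J(\boldsymbol b)$. The bipolar theorem then gives $\|\Pi_{C_{\rm S}}\boldsymbol g\|^2=\inf_{\lambda>0}\Lambda(\lambda\boldsymbol Q)$.

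For the present $f$, we have $M_f=M(C_f)$. Hence (4) implies
$$
\mathrm E[M_J-M_f]\ge\mathrm E Y_N-1,\qquad
Y_N=\inf_{\lambda>0}\Lambda(\lambda\boldsymbol Q)-\inf_{Q'_2\le\dots\le Q'_L}\Lambda(\boldsymbol Q')\ge0. \tag{21}
$$

Write $\zeta_{n\ell}=\zeta_{n\ell}(Q_\ell)$ and $\pi_\ell=\Pr(\zeta_{1\ell}\ne0)>0$. The gradient of $\mathcal D$ vanishes at $\boldsymbol Q$, so $\mathrm E\zeta_{1\ell}=0$. Gaussian integration by parts gives
$$
\mathrm E\zeta_{1\ell}^2=\mathrm E[(g_1-Q_\ell)\zeta_{1\ell}]=\pi_\ell.
$$
Also, $\zeta_{1\ell}\zeta_{1\ell'}=0$ for $\ell\ne\ell'$. The vector $\boldsymbol R$ with entries $R_\ell=(N\pi_\ell)^{-1/2}\sum_n\zeta_{n\ell}$ therefore converges in distribution to a standard Gaussian vector in $\mathbb R^{L-1}$.

The derivative of $\zeta_{n\ell}(x)^2$ is $-2\zeta_{n\ell}(x)$. Its second derivative is almost everywhere twice the indicator of $\zeta_{n\ell}(x)\ne0$. For a fixed increment $w_\ell/\sqrt N$, the first-order Taylor remainder thus lies in $[0,w_\ell^2/N]$ and has mean $(\pi_\ell w_\ell^2+o(1))/N$. Chebyshev's inequality gives
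$$
\Lambda(\boldsymbol Q+\boldsymbol w/\sqrt N)-\Lambda(\boldsymbol Q)+2\sum_\ell\sqrt{\pi_\ell}\,w_\ell R_\ell\ \longrightarrow\ \sum_\ell\pi_\ell w_\ell^2
$$
in probability, for each $\boldsymbol w$. Pointwise convergence in probability of convex functions to a finite deterministic limit is uniform on compact sets [15].

The limit is positive definite. By convexity, the minimizers in $\boldsymbol w$ are therefore bounded in probability, both over $\mathbb R^{L-1}$ and over the line spanned by $\boldsymbol Q\ne\mathbf 0$. In particular, they satisfy the constraints in (21) with probability tending to one.

The corresponding minima of $\Lambda-\Lambda(\boldsymbol Q)$ differ from $-\|\boldsymbol R\|^2$ and $-(\boldsymbol\omega^{\rm T}\boldsymbol R)^2$, respectively, by terms tending to zero in probability. Here $\boldsymbol\omega$ is the unit vector proportional to $(\sqrt{\pi_\ell}\,Q_\ell)_\ell$. Hence $Y_N$ converges in distribution to $\chi^2_{L-2}$. Fatou's lemma and (21) give the bound $L-3$.

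Finally, choose any $-1\le Q_2<\dots<Q_L\le1$. Define positive probabilities by normalization and the relations
$$
p_\ell\,\mathrm E(Q_\ell-Z)^+=p_{\ell-1}\,\mathrm E(Z-Q_\ell)^+\qquad(2\le\ell\le L).
$$
The gradient of the convex function $\mathcal D$ vanishes at these slopes, so they are optimal. ∎

## Appendix C: Proof of Theorem 3

### A. Positivity of the Variance

Given $b_1$, the variable $h_1$ is a Lipschitz function of $g_1$, with derivative one where $h_1\ne0$. Integration by parts gives $\mathrm E[g_1h_1^3]=3\Delta_*$. Since $g_1=v_1+h_1$,
$$
V=\Delta_*(1-\Delta_*)-\mathrm E[v_1h_1^3].
$$
The labels of Appendix A give
$$
\mathrm E[v_1h_1^3]=\sum_{(j,k)\in\mathcal E}\kappa_{jk}Q_k\big(\theta(Q_k)-\theta(-Q_k)\big),\qquad
\theta(q)=\frac{\mathrm E[((Z-q)^+)^3]}{\mathrm E(Z-q)^+}.
$$
The number $\theta(q)$ is the second moment of the density proportional to $se^{-s^2/2-qs}$ on $s>0$. Its derivative in $q$ is minus the covariance of $s^2$ and $s$ under this density, so $\theta$ is nonincreasing. Every term in the sum is therefore nonpositive, and $V\ge\Delta_*(1-\Delta_*)$.

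### B. Limit Distribution

We pass from the squared projection to the intrinsic volumes through Fact 1, as in [11]. Let $Y=\|\Pi_{C_{\rm S}}\boldsymbol g\|^2$. By (11), $\mathrm E\big|Y-\|\boldsymbol h\|^2\big|\le\Gamma$. The central limit theorem for $\sum_nh_n^2$ then shows that $(Y-N\Delta_*)/\sqrt N$ converges to a centered Gaussian variable with variance $\operatorname{Var}(h_1^2)=V+2\Delta_*$.

Given $\boldsymbol b$, let $W$ be the variable of Fact 1 for $C_{\rm S}$. Then $Y$ has the law of $\chi^2_W$ unconditionally as well. Since $\mathrm E(\chi^2_W-W)^2=2\mathrm EW\le2N$, we have $W/N\to\Delta_*$ in probability.

For fixed real $t$, uniformly in $0\le k\le N$,
$$
\mathrm E e^{\mathrm it\chi_k^2/\sqrt N}=\exp\!\Big(\frac{\mathrm itk}{\sqrt N}-\frac{t^2k}{N}+O(N^{-1/2})\Big).
$$
It follows that
$$
\mathrm E e^{\mathrm it(Y-N\Delta_*)/\sqrt N}=e^{-t^2\Delta_*}\,\mathrm E e^{\mathrm it(W-N\Delta_*)/\sqrt N}+o(1).
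$$
Thus $(W-N\Delta_*)/\sqrt{NV}$ converges to a standard Gaussian variable. Averaging (3) over $\boldsymbol b$ shows that the same holds for $M_J$. The distribution functions converge uniformly because $\Phi$ is continuous.

Finally, (9) with $t=N^{1/4}$ gives
$$
\Pr(M_J\le M)\le\sup_f\Pr(M_f\le M)\le\Pr(M_J\le M+N^{1/4})+\Gamma N^{-1/4}.
$$
Both outer expressions equal $\Phi\big((M-N\Delta_*)/\sqrt{NV}\big)+o(1)$, uniformly in $M$. ∎
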